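# Learning Clauses with Arbitrary Quantifier Prefixes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nienhuys-Cheng, Van Laer, Ramon and De Raedt proposed to learn prenex formulas with existential variables by refinement, but the search they obtained is exponential. In this article we consider finite sets of clauses in which each clause has its own, arbitrary quantifier prefix. We fix a finite language without equality and a bound on the depth of terms. We show that these sets are exactly learnable in polynomial time with membership and equivalence queries. Queries about subsumption suffice for all of them, and queries about entailment suffice when no predicate occurs with both signs. The membership queries contain auxiliary function symbols, although the hypotheses do not. We also show that these symbols matter. A deterministic learner that uses only function-free clauses needs queries of total size $2^n$ to identify one function-free clause with $O(n^3)$ literals and two existential variables.

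## 1 Introduction

In Inductive Logic Programming a learner tries to recover an unknown theory $T$ from examples. In *learning from entailment* [A88, FP93] the examples are clauses. The learner may ask whether $T$ implies a given clause. It may also propose a hypothesis, and it receives a counterexample if the hypothesis is not equivalent to $T$. For universally quantified, function-free, non-recursive definitions there is an efficient method [RT99, CDK13]. One takes the least generalization [P70] of a counterexample and a clause of the hypothesis, and uses queries to remove superfluous literals.

Many constraints need existential variables. An example from [NLRR00] is $\forall x\forall y\exists z(\neg sell(x,y)\vee supply(x,y,z))$. The authors of that article define a weakly complete refinement operator for prenex conjunctive normal forms (PCNF). They avoid Skolem functions, partly because most learning systems are function-free. They find that their operator has exponentially many refinements, and they ask what should replace subsumption for clauses with existential variables. This leaves a basic question: can such clauses be learned efficiently, and can this be done without function symbols?

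We answer it for finite sets of *quantified clauses*, i.e. clauses that each have their own prefix. The language is finite, fixed and without equality, and the depth of terms is bounded. The numbers of clauses, literals, variables and quantifier alternations are unbounded.

1. These theories are exactly learnable in polynomial time from subsumption. If no predicate occurs both positively and negatively, they are also exactly learnable in polynomial time from entailment. In both cases the membership queries contain auxiliary function symbols (Theorem 15).
2. If a deterministic learner uses only function-free clauses, then its queries may need total size $2^n$ for a target with $O(n^3)$ literals. This happens already for one function-free negative clause with prefix $\exists\exists\forall^*$ (Theorem 19).

The classical method does not carry over, because two quantified clauses need not have a least generalization. We form a product with auxiliary function symbols instead, and then have to find a formula without them. This is done by a new upward refinement operator. It has polynomially many refinements, and any chain of refinements confirmed by queries has polynomial length. At the end of the chain the auxiliary symbols can be erased.

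The closest earlier results are those on Horn definitions [RT99] and unions of conjunctive queries [CDK13, CFJL24]. They correspond to the prefix $\forall^*$, and our outer loop is theirs. In database terms, our targets include the negations of unions of *quantified* conjunctive queries. The algorithms of [K99, AK02] allow recursion, but they treat universal clauses and are exponential in the number of variables. Restricted existential quantification is treated for description logics in [KLOW18]. We know of no earlier polynomial algorithm in this model for unbounded alternation.

Implication between quantified conjunctive queries was shown to be decidable in [CMM15] and to be in NP in [BM17]. Our subsumption order is the dual of that relation, and we do not claim its basic properties as new. A different, syntactic order is used in [FCPS24]. Our operator borrows arc consistency from [M77], and from [CD21] the idea of tagging an element with a fact in which it occurs.

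In Section 2 we define subsumption and the queries. Section 3 introduces the objects on which the operator works, and Section 4 the operator itself. We prove learnability in Section 5 and the lower bound in Section 6.

## 2 Quantified Clauses

The first subsection fixes the terminology. The second relates subsumption to implication, and the third describes the learning problem.

### 2.1 Preliminaries

We fix a finite first order language $\mathcal L$ without equality and a number $d$. We also have infinitely many *auxiliary* function symbols of every arity outside $\mathcal L$, including a constant $*$.

**Definition 1.** A *quantified clause* is a closed prenex formula whose matrix is a disjunction of literals. A *theory* is a finite set of quantified clauses of $\mathcal L$ whose terms have depth at most $d$. It is *pure* if no predicate occurs in it with both signs.

A *cube* is a closed prenex formula whose matrix is a conjunction of literals. An *$\mathcal L$-cube* is a cube of $\mathcal L$ whose terms have depth at most $d$. A *base* is a universally quantified cube, regarded as a set of literals.

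Negation exchanges quantified clauses and cubes, and we shall mostly work with cubes. The Skolem standard form of a cube is a base.

### 2.2 Subsumption

**Definition 2.** For cubes $\psi,\phi$ we write $\psi\vdash\phi$ if $\psi$ implies $\phi$ when every negated predicate $\neg p$ is regarded as a new predicate, unrelated to $p$. A quantified clause $C$ *subsumes* $D$ if $\neg D\vdash\neg C$. A theory subsumes $D$ if one of its clauses does.

The relation $\vdash$ is transitive, and $\psi\vdash\phi$ gives $\psi\models\phi$. On its left side a cube may be replaced by its standard form.

Let $c_1,c_2,\dots$ be new constants. For a base $\Sigma$, let $I(\Sigma)$ be the structure on all ground terms, including those with new constants, in which a literal holds iff it is an instance of a member of $\Sigma$. The *rank* of a ground term is the largest $i$ such that $c_i$ occurs in it, or $0$ if there is none.

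Let $u_1,\dots,u_k$ be the universal variables of a cube $\phi$, in the order of its prefix. A *match* of $\phi$ in $\Sigma$ is a ground substitution $h$ such that:

- $h(u_i)=c_i$ for every $i$;
- for existential $y$, the rank of $h(y)$ is at most the number of universal variables before $y$;
- $h$ maps every literal of $\phi$ to an instance of a member of $\Sigma$.

**Lemma 3.** *The following are equivalent: (a) $\Sigma\vdash\phi$; (b) $\phi$ holds in $I(\Sigma)$; (c) $\phi$ has a match in $\Sigma$.*

**Proof** Since $\Sigma$ holds in $I(\Sigma)$, (a) gives (b). Assume (b) and go through the prefix of $\phi$. Give each existential variable a witness, and each universal variable a new constant that has not appeared so far. Rename the chosen constants to $c_1,\dots,c_k$ and replace all other new constants by $*$. This gives (c).

Assume (c). In a model of $\Sigma$, interpret any missing symbols arbitrarily and read $c_i$ as the value of $u_i$. Then $h(y)$ denotes a witness for $y$ that depends only on earlier universal variables. This gives (a). □

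For universally quantified clauses, Lemma 3 shows that Definition 2 is ordinary $\theta$-subsumption.

**Lemma 4.** *Let $T$ be a pure theory and $D$ a quantified clause that is not valid. Then $T\models D$ iff $T$ subsumes $D$.*

**Proof** Subsumption gives implication. Suppose $T\models D$, and let $\Sigma$ be the standard form of $\neg D$. Since $\Sigma$ is satisfiable, no atom holds in $I(\Sigma)$ with both signs.

We define an ordinary interpretation on the same domain. If $p$ occurs positively in $T$, let $p(\bar t)$ be false iff $\neg p(\bar t)$ holds in $I(\Sigma)$. Otherwise let $p(\bar t)$ be true iff it holds in $I(\Sigma)$. This is a model of $\Sigma$, so it satisfies $\neg C$ for some $C\in T$. By purity it agrees with $I(\Sigma)$ on the signed predicates of the cube $\neg C$. Hence $\Sigma\vdash\neg C$ by Lemma 3. □

We say that a base $\Sigma$ *interprets* a base $\Sigma'$ if the auxiliary symbols of $\Sigma'$ can be defined by terms in their arguments so that every member of $\Sigma'$ becomes an instance of a member of $\Sigma$. Each model of $\Sigma$ then gives a model of $\Sigma'$ with the same $\mathcal L$-part. So $\Sigma'\vdash\phi$ gives $\Sigma\vdash\phi$ for every $\mathcal L$-cube $\phi$.

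### 2.3 Queries

Let $T$ be the target theory. An *example* is a quantified clause, possibly with auxiliary symbols. In learning *from entailment*, a *membership query* asks whether $T$ implies an example. An *equivalence query* presents a theory $H$. The answer is either *yes* or an example implied by exactly one of $T$ and $H$. In learning *from subsumption*, "implies" is replaced by "subsumes". In both models the answer *yes* guarantees that $H$ and $T$ are logically equivalent.

A learner runs in *polynomial time* if at every moment its time is polynomial in the size of $T$ and of the largest counterexample so far.

Until the end of Section 5, let $T=\{\neg\phi_1,\dots,\neg\phi_m\}$, where each $\phi_j$ is an $\mathcal L$-cube with at most $n$ literals. We assume for now that $n\ge1$ is known.

A cube $\psi$ is *accepted* if $\psi\vdash\phi_j$ for some $j$. One subsumption query decides this. An accepted cube is *critical* if it is no longer accepted when any literal is removed. By Lemma 3 a critical cube has at most $n$ literals, and each of its signed predicates occurs in some $\phi_j$. To *prune* an accepted cube, we try its literals in turn and remove each one whose removal leaves it accepted. The result is critical.

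## 3 Frames and Products

The following example shows why we leave the language of the target.

*Example 1.* Let $\psi=\forall x\exists y\,p(x,y)$ and $\psi'=\forall y\exists x\,p(x,y)$. Both imply that there are $p$-paths of every finite length. Let $\chi$ be a function-free cube implied by both. If a universal variable occurred in a literal of $\chi$, then $\chi$ would imply $\psi$ or $\psi'$, but neither of these implies the other. So $\chi$ describes a finite graph. This graph is acyclic, because $\psi$ has an acyclic model. Hence $\chi$ implies paths of bounded length only, and $\neg\psi,\neg\psi'$ have no least function-free generalization.

### 3.1 Frames

A *shape* is a literal of $\mathcal L$ with terms of depth at most $d$ in which no variable occurs twice. Its variable occurrences are its *places*. Up to renaming there are finitely many shapes. Let $r\ge 1$ bound their numbers of places. We reserve a unary auxiliary symbol $\kappa$.

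**Definition 5.** A *frame* $K$ is a finite list of literals, called *facts*. Some of its auxiliary symbols are designated as *sorts* and some of its variables as *registers*. Every sort $y$ has a tuple $D_y$ of distinct registers. Every fact is a shape whose places are filled in one of two ways:

- an *open place* contains a register;
- a *closed place of sort $y$* contains a term $y(D_y,t)$, where $t$ is called its *body*.

Bodies contain no sorts. A register in a body of a fact must also occur at an open place of that fact. In bodies, a register $u$ occurs only as $\kappa(u)$, and $\kappa$ is applied only to registers. The other variables of a body are *private*.

We read a frame as a base. For a fact $a$, let $V_a$ be the set of registers in $a$. The *graph* of $K$ joins each fact to the sorts occurring in it. The *region* $R_u$ of a register $u$ consists of the facts $a$ with $u\in V_a$ and the sorts $y$ with $u\in D_y$. Note that a region contains all facts adjacent to its sorts.

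A frame is *normal* if every region is connected and every register occurs at an open place. To *normalize* a frame, we first give each component of each region its own register. This only renames variables within facts. We then delete from the tuples $D_y$ all registers that occur at no open place. The frames before and after this deletion interpret each other fact by fact: one ignores the deleted arguments, or fixes them to $*$. So normalization preserves the $\mathcal L$-cubes that follow from any subset of the facts. In particular it preserves criticality.

For a normal frame $K$, let $\Gamma(K)$ consist of

- the pairs $(o,o')$ of open places with the same register, and
- the pairs $(o,y)$ such that the register at the open place $o$ is in $D_y$.

The *score* of $K$ is the triple (number of facts, number of sorts, $|\Gamma(K)|$), ordered lexicographically. Normal frames with at most $n$ facts have $O(n^4)$ possible scores.

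### 3.2 Frames and cubes

The standard form of an $\mathcal L$-cube $\chi$ becomes a frame if we give every Skolem term the body $*$. The sorts are the existential variables, and $D_y$ lists the universal variables before $y$. Let $K(\chi)$ be the normalization of this frame.

Conversely, a normal frame $K$ gives an $\mathcal L$-cube $\chi(K)$. Replace each term $y(D_y,t)$ by an existential variable $y$. Quantify the registers universally, in order of non-increasing size of their regions. Put $\exists y$ in the existential block directly after the last register of $D_y$, or in front if $D_y$ is empty.

Two regions *cross* if they intersect and neither contains the other.

**Lemma 6.** *If $K$ is normal and accepted and no two regions cross, then $\chi(K)$ is accepted.*

**Proof** Let $R'_u\supseteq R_u$ be the region of $u$ in the standard form of $\chi(K)$. Suppose a sort $y\in R'_u$ is adjacent to a fact $a\in R_u$. Since $u$ precedes $y$, some $v\in D_y$ has $|R_v|\le|R_u|$. Both regions contain $a$, so $R_v\subseteq R_u$, and $y\in R_u$.

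Thus $R_u$ is a component of $R'_u$, and it contains every fact that has $u$ at an open place. Hence $K(\chi(K))$ is $K$ with all bodies replaced by $*$, up to renaming and the order of arguments. This frame interprets $K$, so it is accepted. □

### 3.3 Products

Let $\Sigma,\Sigma'$ be bases with disjoint variables. After renaming auxiliary symbols, we may assume that they do not contain $\kappa$, the pairing symbol $\langle\cdot,\cdot\rangle$, or any sort introduced below.

For a term or literal $t$, let $t^{(1)}$ be the result of erasing $\kappa$ and replacing every pair by its first component. Define $t^{(2)}$ with second components. For a fact $a$, let $a^-$ be the literal with each $y(D_y,t)$ replaced by $t$. A frame *lies over* $(\Sigma,\Sigma')$ if, for every fact $a$, the literal $(a^-)^{(1)}$ is an instance of a member of $\Sigma$ and $(a^-)^{(2)}$ is an instance of a member of $\Sigma'$.

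**Definition 7.** The *product* $\Sigma\otimes\Sigma'$ is a frame with one sort $e$, where $D_e$ is empty. Take $A\in\Sigma$, $A'\in\Sigma'$, a shape $S$ and a set $U$ of its places. With new variables $\bar x,\bar x'$, consider the equations
$$S[\bar x]=A,\qquad S[\bar x']=A',\qquad x_o=x'_o\quad(o\in U).$$
Suppose they have a most general unifier $\mu$ in which $x_o\mu$ is a variable for every $o\in U$. Designate these variables as registers, and let $\nu$ replace each register $u$ by $\kappa(u)$. Then the product contains the fact of shape $S$ that has $x_o\mu$ at each place $o\in U$ and $e(\langle x_o\mu\nu,\,x'_o\mu\nu\rangle)$ at each other place $o$. Different facts use different variables.

**Lemma 8.** *The product is computable in polynomial time and lies over $(\Sigma,\Sigma')$. If $\Sigma\vdash\phi_j$ and $\Sigma'\vdash\phi_j$, then $\Sigma\otimes\Sigma'\vdash\phi_j$.*

**Proof** No variable is repeated in $S[\bar x]$. So unifying it with $A$ only instantiates the variables of $A$ by $\mathcal L$-terms of depth at most $d$, and similarly for $A'$. In the cases we keep, the remaining equations only identify variables. Hence all facts have polynomial size. The two projections of a fact are $A\mu$ and $A'\mu$, so the product lies over $(\Sigma,\Sigma')$.

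Let $h,h'$ be matches of $\phi_j$ in $\Sigma,\Sigma'$. Write $t^\kappa$ for $t$ with each $c_i$ replaced by $\kappa(c_i)$. Put $g(u_i)=c_i$, and put $g(y)=e(\langle h(y)^\kappa,h'(y)^\kappa\rangle)$ for existential $y$. This satisfies the condition on ranks.

Consider a literal $S[\bar v]$ of $\phi_j$, and let $U$ be the places of its universal variables. The matches solve the equations of Definition 7 for some $A,A'$. Write this solution as $\mu\tau$. For $o\in U$ the term $x_o\mu\tau$ is some $c_i$, so $x_o\mu$ is a variable. The corresponding fact is therefore in the product. Substituting $u\tau$ for each of its registers $u$ and $(w\tau)^\kappa$ for each private variable $w$ gives $S[\bar v]g$. So $g$ is a match. □

## 4 A Refinement Operator

Suppose an accepted frame $K$ lies over $(\Sigma,\Sigma')$. Erasing its bodies usually gives a cube that follows from neither $\Sigma$ nor $\Sigma'$. We define an operator $\delta$ that weakens $K$ until this no longer happens. For the corresponding clauses it is an upward operator. Throughout this section $K$ is normal and critical.

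### 4.1 Definition of the operator

Let $X$ be a set of at most two registers, and let $z_1,\dots,z_{2n}$ be new registers. A *label* $\lambda$ for a sort $y$ has three parts:

- a *tag*, which is either $\infty$ or a pair $(o,k)$, where $o$ is a closed place of sort $y$ in $K$ and $k\in\{1,\dots,rn\}$ is called the *time*;
- a *level* $\ell\in\{0,\dots,2n\}$;
- a map $X\cap D_y\to\{1,\dots,\ell\}$.

For each label we take a new sort $y_\lambda$. Its tuple $D_{y_\lambda}$ is $z_1,\dots,z_\ell$ followed by $D_y\setminus X$.

A *copy* of a fact $a$ is specified by a map $\iota:X\cap V_a\to\{1,\dots,2n\}$ and, at each closed place of $a$, a label for the sort of that place. The maps in these labels must be restrictions of $\iota$, and we require:

> (T) If a closed place $o$ of $a$ receives a tag $(o,k)$ naming that same place, then some closed place of $a$ receives a tag with time less than $k$.

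The copy is formed by replacing each $y(D_y,t)$ by $y_\lambda(D_{y_\lambda},t)$, where $\lambda$ is the label at that place, and then replacing each $u\in X\cap V_a$ by $z_{\iota(u)}$. A copy is *stable* if all its tags are $\infty$. Let $K^X$ be the frame of all copies of all facts.

**Definition 9.** The set $\delta(K)$ consists of the following frames.

1. For each fact $a$: the frame $K^\emptyset$ without the stable copies of $a$.
2. For each fact $a$ and distinct $u,u'\in V_a$: the frame $K^{\{u,u'\}}$ without the stable copies of $a$ that have $\iota(u)\ne\iota(u')$.
3. For each fact $a$, closed place $o$ of $a$ of sort $y$, and $u\in V_a\setminus D_y$: the frame $K^{\{u\}}$ without the stable copies of $a$ in which $\iota(u)$ exceeds the level at $o$.
4. For all $u,u'$ whose regions cross: the frame $K^{\{u,u'\}}$.

There are $O(n^3)$ refinements, each with $n^{O(r)}$ facts. Bodies change only by substitution of registers for registers. So they do not grow, and every refinement lies over $(\Sigma,\Sigma')$ if $K$ does.

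*Example 2.* Take the standard forms $p(x,f(x))$ and $p(g(x'),x')$ of the cubes in Example 1. Let the only target cube be $\exists x_1\exists x_2\exists x_3(p(x_1,x_2)\wedge p(x_2,x_3))$. The product has the single fact
$$p\big(e(\langle x,g(x')\rangle),\ e(\langle f(x),x'\rangle)\big).$$
It is accepted, but erasing its bodies gives $\exists e\,p(e,e)$, which is too strong. In the refinement of item 1 the new sorts form no cycle of length one or two. Pruning it leaves two facts, and erasing their bodies gives the target cube.

### 4.2 Refinement chains are short

**Lemma 10.** *Let $K'$ be obtained by pruning and normalizing an accepted member of $\delta(K)$. Then $K'$ has a higher score than $K$.*

**Proof** Let $K_0$ be the pruned frame before normalization. Define $y_\lambda(D_{y_\lambda},t)$ as $y(D_y,t)$ with each $u\in X\cap D_y$ replaced by $z_{\iota(u)}$, where $\iota$ is the map in $\lambda$. Every copy then becomes an instance of its original. So the originals of the facts of $K_0$ interpret $K_0$ and form an accepted frame. Since $K$ is critical, every fact of $K$ has a copy in $K_0$. Consequently every sort $y$ of $K$ has some $y_\lambda$ in $K_0$.

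If $K_0$ has more facts or more sorts than $K$, we are done. Otherwise each fact has exactly one copy and each sort has exactly one label. We identify the facts and sorts of the two frames.

Suppose some tag is not $\infty$, and take a tag $(o,k)$ with least time. The sort of $o$ has only this label, so the copy of the fact containing $o$ violates (T). Thus all copies in $K_0$ are stable. This rules out item 1.

For $u\in X$, adjacent members of $R_u$ agree on $\iota(u)$. As $R_u$ is connected, $\iota(u)$ is constant on it, and $R_u$ lies in one component of the region of $z_{\iota(u)}$. The regions of registers outside $X$ are unchanged. Hence $\Gamma(K)\subseteq\Gamma(K')$. It remains to find a new pair.

In item 2 we have $\iota(u)=\iota(u')$, and $R_u\cup R_{u'}$ is connected through $a$. An open place of $u$ and one of $u'$ form a new pair.

In item 3 the sort $y$ receives the register $z_{\iota(u)}$ and is adjacent to $a\in R_u$. An open place of $u$ and $y$ form a new pair.

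In item 4 we may assume $\iota(u)\le\iota(u')$. Every sort in $R_{u'}$ has level at least $\iota(u')$, so it receives $z_{\iota(u)}$. The region $R_{u'}$ is connected and has at least two members, so each of its facts is adjacent to one of its sorts. It follows that $R_u\cup R_{u'}$ lies in one component of the region of $z_{\iota(u)}$. It also follows that some sort $y\in R_{u'}$ is outside $R_u$, for otherwise $R_{u'}\subseteq R_u$. An open place of $u$ and $y$ form a new pair. □

### 4.3 Lifting a match

Fix a match $h$ of some $\phi_j$ in $K$. It is used only in the analysis. For each literal of $\phi_j$, choose a fact $a$ and a ground substitution $\sigma$ such that $h$ maps the literal to $a\sigma$. We call these pairs $(a,\sigma)$ *uses*, and the terms at their closed places *elements*. There are at most $n$ uses and $rn$ elements.

We remove elements one at a time, for as long as possible. At step $k$ we may remove an element $t$ of sort $y$ if there is a closed place $o$ of sort $y$ such that every use with $t$ at $o$ has an already removed element at one of its closed places. This includes the case that no use has $t$ at $o$. We then give $t$ the tag $(o,k)$.

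The elements that remain are the *survivors*, and they get the tag $\infty$. A use is *stable* if all its elements survive. When the process stops we have:

> (AC) If $o$ is a closed place of sort $y$ in a fact $a$, then the elements at $o$ in the stable uses of $a$ are exactly the survivors of sort $y$.

**Lemma 11.** *Let $X$ be a set of at most two registers. To each use $(a,\sigma)$ we can assign a copy of $a$ in $K^X$, so that the assigned copies form an accepted frame and the following hold for $u,u'\in X\cap V_a$.*

*(a) The copy is stable iff the use is stable.*

*(b) If $u\sigma=u'\sigma$, then $\iota(u)=\iota(u')$.*

*(c) If $u\sigma$ is a proper subterm of the element at a place $o$ of this use, then $\iota(u)$ is at most the level at $o$.*

**Proof** Let the *weight* of a ground term be the pair (rank, size), ordered lexicographically. This order is well-founded, and proper subterms have smaller weight. List the distinct terms $u\sigma$, for all uses $(a,\sigma)$ and $u\in X\cap V_a$, as $s_1,\dots,s_q$ in order of non-decreasing weight. We have $q\le2n$.

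We label each element $t$ of sort $y$ as follows. Its tag was defined above. Its level $\ell$ is the number of $s_i$ with smaller weight than $t$. Its map sends $u\in X\cap D_y$ to the index in our list of the corresponding argument of $t$. Every $s_i$ that is a proper subterm of $t$ has $i\le\ell$, so this is a label.

To a use $(a,\sigma)$ we assign the copy given by the labels of its elements and by $s_{\iota(u)}=u\sigma$. The removal rule gives (T), and (a), (b), (c) are immediate.

We now define a map $g$ on ground terms by induction on weight. Consider an element $y(D_y\sigma,t\sigma)$ with label $\lambda$ and level $\ell$, and let $v_1,\dots,v_p$ list $D_y\setminus X$. Its image is
$$y_\lambda\big(g(s_1),\dots,g(s_\ell),\ g(v_1\sigma),\dots,g(v_p\sigma),\ g(t\sigma)\big).$$
For every other term put $g(f(t_1,\dots,t_p))=f(g(t_1),\dots,g(t_p))$. Then $g$ fixes each $c_i$ and commutes with all symbols other than sorts. By induction it does not increase rank.

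Apply $g$ to the arguments of $a\sigma$. The result is the instance of the assigned copy under $z_i\mapsto g(s_i)$ and $v\mapsto g(v\sigma)$ for the other variables $v$. Hence $g\circ h$ is a match of $\phi_j$ in the assigned copies. □

### 4.4 The end of a chain

**Lemma 12.** *Suppose $K$ lies over $(\Sigma,\Sigma')$ and no member of $\delta(K)$ is accepted. Then $\chi(K)$ is accepted, $\Sigma\vdash\chi(K)$ and $\Sigma'\vdash\chi(K)$.*

**Proof** Every refinement must omit a copy assigned by Lemma 11. Item 4 omits nothing, so no regions cross, and $\chi(K)$ is accepted by Lemma 6. Items 1–3 give the following for every fact $a$.

(i) There is a stable use of $a$.

(ii) For distinct $u,u'\in V_a$, some stable use of $a$ has $u\sigma\ne u'\sigma$.

(iii) For each closed place $o$ of $a$ of sort $y$ and each $u\in V_a\setminus D_y$, there is a stable use of $a$ in which $u\sigma$ is not a proper subterm of the element at $o$.

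We apply anti-unification [P70] to the stable uses $(a,\sigma_1),\dots,(a,\sigma_p)$ of $a$, where $p\ge1$ by (i). For ground terms $t_1,\dots,t_p$, define $G_a(t_1,\dots,t_p)$ by three cases.

- If some $u\in V_a$ has $t_i=\kappa(u\sigma_i)$ for all $i$, it is $\kappa(u)$. By (ii), $u$ is unique.
- If all $t_i$ have the same head $f\ne\kappa$, it is $f$ applied to the values of $G_a$ on the corresponding arguments.
- Otherwise it is $*$.

Let $\theta_a$ map each private variable $w$ of $a$ to $G_a(w\sigma_1,\dots,w\sigma_p)$. By induction, using the conditions on $\kappa$ in Definition 5, every body $t$ of $a$ satisfies
$$t\theta_a=G_a(t\sigma_1,\dots,t\sigma_p).$$

Let $t$ be the body at a place of sort $y$. By (iii), the first case arises in this computation only with $u\in D_y$. So $t\theta_a$ is determined by the set of elements $y(D_y\sigma_i,t\sigma_i)$, regardless of their order or repetitions. By (AC) this is the set of all survivors of sort $y$. Hence $t\theta_a$ is one and the same term $t_y$ for all places of sort $y$ in all facts. Its variables lie in $D_y$, and so they precede $y$ in $\chi(K)$.

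Substitute $t_y^{(1)}$ for every $y$ in $\chi(K)$. The literal corresponding to $a$ becomes $(a^-\theta_a)^{(1)}$. This is an instance of $(a^-)^{(1)}$, and therefore of a member of $\Sigma$. Replacing the registers by the constants $c_i$ gives a match of $\chi(K)$ in $\Sigma$. The terms $t_y^{(2)}$ give a match in $\Sigma'$. □

**Theorem 13.** *There is a procedure* Generalize$(\Sigma,\Sigma')$ *that uses subsumption queries and runs in time polynomial in $n$ and the sizes of the bases $\Sigma,\Sigma'$. It either fails or returns a critical $\mathcal L$-cube $\chi$ with $\Sigma\vdash\chi$ and $\Sigma'\vdash\chi$. It does not fail if some $\phi_j$ satisfies both $\Sigma\vdash\phi_j$ and $\Sigma'\vdash\phi_j$.*

**Proof** If $\Sigma\otimes\Sigma'$ is not accepted, fail. Otherwise prune and normalize it to obtain $K$. While some member of $\delta(K)$ is accepted, prune and normalize that member and let it be the new $K$. Finally, prune $\chi(K)$ and return it.

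By Lemma 10 there are $O(n^4)$ rounds. Every $K$ has at most $n$ facts and $rn$ registers, and its bodies are no larger than those of the product. So each round takes polynomial time. Lemmas 8 and 12 give the remaining claims. □

## 5 Quantified Clauses are Learnable

It remains to bound how often a clause of the hypothesis can be generalized. For a bound of this kind on conjunctive queries, see [FJL21].

**Lemma 14.** *Let $\chi_1,\chi_2,\dots$ be critical $\mathcal L$-cubes with $\chi_i\vdash\chi_{i+1}$ and $\chi_{i+1}\not\vdash\chi_i$ for all $i$. Then the sequence has length $O(n^5)$.*

**Proof** An *address* is a nonempty sequence of at most $d+1$ argument numbers, each bounded by the largest arity in $\mathcal L$. In a literal of an $\mathcal L$-cube, give an address grade $0$ if it is at or below a universal variable, grade $2$ if it is at or below an existential variable, and grade $1$ otherwise. Let $\omega(\chi)$ be the sum of all grades in all literals. The quadruple
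$$\big(\text{number of literals},\ \ \omega(\chi),\ \ \text{number of sorts of }K(\chi),\ \ |\Gamma(K(\chi))|\big)$$
has $O(n^5)$ possible values. We show that it increases lexicographically from each cube $\chi$ to its successor $\chi'$.

Take a match $h$ of $\chi'$ in $K(\chi)$. For each literal $a'$ of $\chi'$, choose a fact $a$ and a substitution $\sigma$ with $a'h=a\sigma$. The chosen facts form an accepted frame, so by criticality every fact is chosen. If $\chi'$ has more literals than $\chi$, we are done. So assume the correspondence is a bijection.

At a closed place of $a$, the literal $a\sigma$ has a sort. That place must be at or below an existential variable of $a'$. At a universal variable of $a'$, the literal $a\sigma$ has a constant $c_i$. This must be at or below a place of $a$, which is open by what we just showed. So no grade decreases from $a$ to $a'$. If $\omega$ does not increase, then $a$ and $a'$ have the same open and closed places, and hence the same shape. Assume this for all literals.

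Each existential variable $y'$ in the matrix of $\chi'$ now determines a sort of $K(\chi)$, namely the head of $h(y')$. Every sort arises in this way. If the number of sorts does not increase, we may identify the two sets of sorts.

Let $u$ be a register of $K(\chi)$. Two facts adjacent to a sort $y\in R_u$ give $u$ the same value, because this value is an argument of $h(y)$. Since $R_u$ is connected, $u$ has one value throughout. At an open place this value is $h(v)$ for a universal variable $v$ of $\chi'$. So every open place of $u$ contains $v$ in $\chi'$. Moreover $h(v)$ occurs in $h(y)$ for every sort $y\in R_u$, so $v$ precedes $y$ in $\chi'$. Thus $R_u$ lies in one component of the region of $v$ in the standard form of $\chi'$.

We conclude that $\Gamma(K(\chi))\subseteq\Gamma(K(\chi'))$. If these sets were equal, the two frames would agree up to renaming and the order of arguments. This would give $\chi'\vdash\chi$. □

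**Theorem 15.** *Fix a finite language $\mathcal L$ without equality and a depth bound $d$, and allow auxiliary function symbols in membership queries. Then a deterministic polynomial time algorithm exactly learns every theory from subsumption and every pure theory from entailment. Its hypotheses are theories of size polynomial in the size of the target.*

**Proof** We first consider subsumption. The algorithm keeps a list $\chi_1,\dots,\chi_k$ of critical $\mathcal L$-cubes, initially empty, and repeats the following steps.

1. Ask an equivalence query for $H=\{\neg\chi_1,\dots,\neg\chi_k\}$. Stop if the answer is *yes*.
2. Given a counterexample $D$, prune the standard form of $\neg D$ to obtain a base $\Sigma$.
3. If Generalize succeeds on the standard form of some $\chi_i$ and $\Sigma$, replace the first such $\chi_i$ by the result.
4. Otherwise append Generalize$(\Sigma,\Sigma)$ to the list.

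Every $\chi_i$ is accepted, so $D$ is subsumed by $T$ and not by $H$. Thus step 2 is possible, and $\Sigma\not\vdash\chi_i$ for every $i$.

The sets $J_i=\{j:\chi_i\vdash\phi_j\}$ are nonempty and pairwise disjoint. Indeed, step 3 can only shrink one of them. Step 4 is reached only if $\Sigma\not\vdash\phi_j$ for all $j$ in these sets, and the appended cube follows from $\Sigma$. Hence $k\le m$.

In step 3 the new cube $\chi$ satisfies $\chi_i\vdash\chi$. It also satisfies $\chi\not\vdash\chi_i$, because $\Sigma\vdash\chi$. By Lemma 14 there are $O(mn^5)$ counterexamples. By Theorem 13 each is processed in polynomial time.

Now let $T$ be pure and consider entailment. Since $T\models H$, a counterexample satisfies $T\models D$ and $H\not\models D$. It is not valid, so by Lemma 4 it is also a counterexample for subsumption. The cubes tested in step 2 are subsets of a satisfiable base. All other tested cubes use only signed predicates from the $\phi_j$, so they are satisfiable by purity. By Lemma 4 every membership query receives the same answer as under subsumption.

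Finally, if no bound is known, try $n=1,2,4,\dots$ as a common bound on the number of clauses and their lengths. Abandon a run when it cannot continue, or when it would exceed the bounds on time or hypothesis size that hold for a correct guess. The run with the first sufficient guess succeeds. □

As in [CFJL24], the algorithm never has to test whether its hypothesis covers an example. This gives a PAC result without an NP oracle.

**Corollary 16.** *Under the assumptions of Theorem 15, and given a bound on the target size, the same classes are PAC learnable in polynomial time with membership queries and with theories as hypotheses.*

**Proof** Apply steps 2–4 once to each positive example of the sample. In the entailment model, first discard the valid examples. These are recognized by a unifiable complementary pair in the standard form of their negation, with variables renamed apart.

After an example has been processed it is subsumed by $H$, and later replacements preserve this. Every clause of $H$ is subsumed by $T$, so no negative example is covered. The result is consistent with the sample and has at most $m$ clauses of at most $n$ literals. A polynomial time algorithm that finds a consistent hypothesis of size polynomial in the target size is a PAC learner [BEHW87]. □

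## 6 Function-Free Queries are Not Enough

We now restrict the learner to function-free quantified clauses, with constants allowed. Our target will contain a path that spells a secret word $w\in\{0,1\}^n$. A small function-free cube can cover many such paths only by merging them or by generating them with a universal rule. We design the targets so that either method covers all of them at once, and the answer then reveals nothing.

### 6.1 The targets

The language has unary predicates $Y,F,P_0,P_1$, binary predicates $N,M,E$ and a 6-ary predicate $B$. Let $n\ge1$ and $k=n+2$. Write $x\to z$ for $\exists y(N(x,y)\wedge Y(y)\wedge M(y,z))$, and $\to^j$ for $j$ such steps. Define
$$A_1(v)=\exists t\,\exists b_0\exists b_1\big(v\to^k t\ \wedge\ b_0\to^k t\ \wedge\ b_1\to^k t\ \wedge\ P_0(b_0)\wedge P_1(b_1)\big),$$
$$A_2(v)=Y(v),\qquad A_3(v)=Y(v)\wedge\exists z\,M(v,z),$$
$$A_4(v)=Y(v)\wedge\exists z\,M(z,v),\qquad A_5(v)=Y(v)\wedge\exists z\,N(z,v),$$
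$$\mathrm{Alarm}(c)=\exists v_1\dots\exists v_5\Big(B(c,v_1,\dots,v_5)\wedge\bigwedge_{j}A_j(v_j)\Big).$$
We call the variables $z$ in $A_3,A_4,A_5$ *leaves*.

Let $W_j(c,v)$ be $\mathrm{Alarm}(c)$ with $A_j(v_j)$ removed and $v_j$ replaced by the free variable $v$. Then $W_j(c,v)\wedge A_j(v)$ implies $\mathrm{Alarm}(c)$.

For $1\le i\le n$ and $b\in\{0,1\}$, the *colour* $C_{i,b}(y)$ says that an $E$-path of length $2i-b$ starts at $y$, that all its later nodes satisfy $Y$, and that its last node satisfies $F$. Put
$$\mathrm{Fork}_{i,b}(c,x,y,z_0,z_1)=N(x,y)\wedge Y(y)\wedge C_{i,b}(y)\wedge\bigwedge_{e=0,1}\big(M(y,z_e)\wedge P_e(z_e)\wedge W_1(c,z_e)\wedge W_2(c,z_e)\big),$$
$$\mathrm{Good}_{i,b}(c,x,z_0,z_1)=\exists y\big(\mathrm{Fork}_{i,b}(c,x,y,z_0,z_1)\wedge\mathrm{Alarm}(y)\big),$$
$$\mathrm{Tree}_{i,b}(c,x,z_0,z_1)=\mathrm{Good}_{i,b}(c,x,z_0,z_1)\wedge\bigwedge_{e=0,1}\exists z\exists z'\,\mathrm{Good}_{i,1-b}(c,z_e,z,z'),$$
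$$\gamma_{i,b}=\forall c\forall x\exists z_0\exists z_1\,\mathrm{Tree}_{i,b}(c,x,z_0,z_1).$$
In a fork, $y$ is the *joint* and $z_0,z_1$ are the *exits*. The exit $z_e$ has *mark* $e$.

Let $\Lambda$ be the conjunction of the following sentences:

- $\forall c\forall x\exists y\exists z_0\exists z_1\,\mathrm{Fork}_{i,b}(c,x,y,z_0,z_1)$, for all $i,b$;
- $\forall c\exists x\exists z_0\exists z_1\,\mathrm{Good}_{i,0}(c,x,z_0,z_1)$, for all $i$;
- $\forall c\exists o\,(Y(o)\wedge W_3(c,o)\wedge W_4(c,o)\wedge W_5(c,o))$.

For $w\in\{0,1\}^n$, write the word $0^k11w$ as $\alpha_1\dots\alpha_{2k}$. Let $\pi_{i,w}$ say that for every $c$ there are $x_0,\dots,x_{2k}$ such that, for each $\ell<2k$, the formula $\mathrm{Tree}_{i,\ell\bmod2}(c,x_\ell,z_0,z_1)$ holds with $x_{\ell+1}$ as $z_{\alpha_{\ell+1}}$ and some element as the other exit. Finally, for $w,s\in\{0,1\}^n$, put
$$\phi_w=\Lambda\wedge\bigwedge_i\pi_{i,w},\qquad\psi_s=\Lambda\wedge\bigwedge_i\gamma_{i,s_i}.$$
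Both can be written as cubes with prefix $\forall c\forall x\exists^*$. They have $O(n^3)$ and $O(n^2)$ literals, respectively.

**Lemma 17.** *We have $\psi_s\models\phi_w$ for all $s,w$. Moreover, $\psi_s$ has a model $I_s$ in which every $\psi_{s'}$ with $s'\ne s$ is false.*

**Proof** For any $c$, repeated use of $\gamma_{i,s_i}$ gives an infinite binary tree of good forks below every element. Its colours alternate, beginning with $(i,s_i)$. If $s_i=1$, put the good fork from $\Lambda$ on top. In both cases we obtain a tree beginning with colour $(i,0)$, and it contains the path required by $\pi_{i,w}$.

Let $I_s=I(\Sigma)$ for the standard form $\Sigma$ of $\psi_s$. Universal variables occur in $\psi_s$ only as first arguments of $B$ and $N$. Call a term a joint or an exit if its head is one.

Every $\to$-successor of an exit is an exit, and every exit has exactly one $\to$-predecessor and one mark. So no exit satisfies $A_1$. No exit satisfies $Y$, and no term with head $o$ satisfies $A_3$, $A_4$ or $A_5$. Hence no $B$-atom coming from a formula $W_j$ can witness Alarm. So Alarm holds only at the joints of the good forks written in $\psi_s$.

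A good fork starting at a new constant must therefore use the first joint of some $\gamma_{i,s_i}$, whose only colour is $(i,s_i)$. Thus every $\gamma_{i,1-s_i}$ is false in $I_s$. □

### 6.2 What a function-free query can reveal

**Lemma 18.** *Let $\chi$ be a function-free cube that implies no $\psi_s$. Then the number of words $w$ with $\chi\models\phi_w$ is at most the size of $\chi$.*

**Proof** The cube $\chi$ is satisfiable, so by Lemma 4 we may discard its negative literals. We replace its constants by outermost existential variables. We may assume $\chi\models\Lambda$, since otherwise there are no such words. Then there is an $i$ such that $\chi$ implies neither $\gamma_{i,0}$ nor $\gamma_{i,1}$.

We work in $I(\Sigma)$, where $\Sigma$ is the standard form of $\chi$, and let $c$ be a new constant. If $\mathrm{Alarm}(c)$ held, we would have a match of $\forall c\,\mathrm{Alarm}(c)$. Together with $\Lambda$, this sentence implies $\gamma_{i,0}$. So $\mathrm{Alarm}(c)$ is false, and $W_j(c,v)$ excludes $A_j(v)$.

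Apply this to the witness $o$ from $\Lambda$. It has no incoming or outgoing $M$-edge and no incoming $N$-edge. Therefore, in $\chi$, both arguments of every $M$-literal and the second argument of every $N$-literal are existential variables.

Suppose $\chi\models\phi_w$, and fix witnesses for $\pi_{i,w}$ at $c$. For $\ell\ge1$ the term $x_\ell$ satisfies neither $A_1$ nor $Y$. By $\Lambda$, every $\to$-path can be extended. So we have:

> (†) There are no $\ell\ge1$, $j\le k$ and terms $x',t$ with $x_\ell\to^jt$, $x'\to^jt$ and $P_{1-\alpha_\ell}(x')$.

Fix $\ell$ with $k+2\le\ell<2k$. Put $t=x_\ell$, and consider the witnesses for the formula Tree at $t$. We proceed in three steps.

*Step 1. Apart from the root $x$ and the leaves, no variable of this formula has the value $t$.*

The term $t$ has an incoming $M$-edge, so it is a Skolem term and differs from $c$. It does not satisfy $Y$, which excludes every variable required to satisfy $Y$. There remain the exits and the nodes of the three $\to$-paths in each copy of $A_1$.

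Suppose $t$ is one of these nodes. Then $t\to^jt'$ for some $j\le k$, where $t'$ is reached in $k$ steps from both a $P_0$-element and a $P_1$-element. So $A_1(x_{\ell-k+j})$ holds, a contradiction.

Suppose $t$ is one of the exits. Then $t\to^2t$, and so $t\to^jt$ for every even $j$. The terms $x_{k-1},x_k,x_{k+1},x_{k+2}$ have marks $0,0,1,1$. One of them has mark $1-\alpha_\ell$ and lies an even number $j$ of steps before $x_\ell$, where $j\le k$. This contradicts (†) with $x'=t$.

*Step 2. The atom $N(t,y)$ at the root is an instance of a literal of $\chi$ whose two arguments are existential.*

Suppose instead that its first argument is universal. Take an unused new constant $c'$, and let $s^\circ$ be the term $s$ with all occurrences of $t$ replaced by $c'$. Each witnessing atom is an instance of a member of $\Sigma$. Apply $\circ$ to the substitution that gives this instance.

An argument $s$ matched by a universal variable becomes $s^\circ$. An argument $f(\bar s)$ matched by a Skolem term becomes $f(\bar s^\circ)$, because Skolem terms in $\Sigma$ have only variables as arguments. This equals $f(\bar s)^\circ$ unless $f(\bar s)=t$. So we obtain true atoms in which every argument $s\ne t$ has become $s^\circ$.

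By Step 1, this changes all variables other than the root and the leaves consistently, and it fixes $c$. The root and each leaf occur in only one atom, so their new values are consistent as well. The root becomes $c'$. We have obtained witnesses for Tree at two distinct new constants $c,c'$. As in Lemma 3, these give a match of $\gamma_{i,\ell\bmod2}$, contrary to the choice of $i$.

*Step 3. The head of $x_{2k}$ determines $w$.*

By Step 2, all $N$- and $M$-atoms on the path from $x_{k+2}$ to $x_{2k}$ come from literals between existential variables of $\chi$. These variables are the heads of the terms on the path. Each required atom $Y(s)$ or $P_e(s)$ comes either from a literal on the head of $s$ or from a literal that holds universally.

Let $f$ be the head of $x_{2k}$. Any term with head $f$ is the value of $f$ under some substitution for the universal variables of $\chi$. Applying that substitution to the literals above, we see that *every* term with head $f$ ends a $\to$-path whose last $n$ nodes satisfy $P_{w_1},\dots,P_{w_n}$.

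If another word $w'$ led to the same $f$, then $x_{2k}$ would also end such a path for $w'$. At a position where the words differ, this contradicts (†). So there are at most as many words as existential variables. □

**Theorem 19.** *Consider a deterministic learner from entailment whose membership queries and hypotheses consist of function-free quantified clauses, and count its output as a final equivalence query. Over the fixed language above, for every $n\ge1$ there are a target and a teacher such that the learner cannot succeed before its queries have total size $2^n$.*

*The target is one function-free negative clause with prefix $\exists\exists\forall^*$ and $O(n^3)$ literals. Each counterexample is function-free, and it either has $O(n^2)$ literals or is a clause of the hypothesis it refutes.*

**Proof** The teacher keeps a set of candidate targets $\neg\phi_w$, initially all $2^n$ of them.

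For a membership query $\neg\chi$, it answers *yes* if $\chi$ implies some $\psi_s$. By Lemma 17 this is correct for all candidates. Otherwise it answers *no* and discards the candidates with $\chi\models\phi_w$.

Consider an equivalence query $\{\neg\chi_1,\dots,\neg\chi_p\}$ with $p<2^n$. If some $\chi_j$ implies no $\psi_s$, the teacher returns $\neg\chi_j$ and discards the candidates with $\chi_j\models\phi_w$. Otherwise each $\chi_j$ implies some $\psi_{s^j}$. The teacher chooses $s$ different from all $s^j$ and returns $\neg\psi_s$. Every candidate implies this clause. The hypothesis does not, since it is true in $I_s$.

By Lemma 18, the number of discarded candidates is at most the total size of the queries. While this is less than $2^n$, no equivalence query is answered *yes*, and some candidate is consistent with all answers. □

So no function-free deterministic learner runs in polynomial time while keeping its hypotheses polynomial in the target size, as the learner of Theorem 15 does. The condition on hypotheses is needed for this conclusion. A learner could otherwise provoke very large counterexamples and charge its time to them. Its time would still be at least $2^n$ on these targets.

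## 7 Conclusion and Future Work

For a fixed language and term depth, quantifier alternation does not prevent efficient learning of sets of quantified clauses. They are learnable in polynomial time from subsumption, and the pure ones also from entailment. The learner uses function symbols in its membership queries and removes them from its hypotheses by refinement. Theorem 19 shows that doing without them can have an exponential cost, even when the target and all counterexamples are function-free.

Our theories do not share an existential variable between different clauses, so the learnability of general PCNF remains open. For theories with predicates of both signs we have used subsumption queries, and it would be useful to know when entailment queries can simulate them. Finally, the degree of our polynomial depends on the number of places in a literal. We do not know whether this dependence can be removed.
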